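\documentclass[journal, onecolumn, a4paper, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\un}{\mathbf{e}}

\title{Optimality of Scalar Coding over Additive-Noise Two-Way Channels Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one-way channels, explicit conditions tell when scalar (uncoded) transmission is optimal. We show that no comparable conditions exist for two-way channels (TWCs). Fix any $q$-ary symmetric additive TWC or any additive white Gaussian noise TWC, with independent nonzero noises and positive capacity in both directions. We construct one memoryless pair of correlated sources and a computable family of distortion measures for which a scalar code is always best among non-adaptive codes. It is undecidable whether this code minimizes the sum of the two distortions among all codes or is strictly beaten in both. We also prove that, as the distortion measure varies, neither the optimality of scalar coding nor the distortion region has a single-letter description with auxiliary variables of bounded cardinality. The same holds for Kaspi's two-way rate distortion region with unlimited interaction. The sources and distortion measures are specially constructed, and the results concern exact optimality.
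\end{abstract}

\section{Introduction}
In Shannon's two-way channel (TWC) \cite{Shannon61}, each terminal may adapt its inputs to what it has received. Scalar coding uses neither this freedom nor any delay: each source letter is mapped to one channel input. For one-way systems, Gastpar, Rimoldi, and Vetterli \cite{GRV03} determined when such a code is optimal, and Merhav and Shamai \cite{MS03} treated side information at the decoder. Weng, Alajaji, and Linder \cite{WAL18} proved that scalar coding is optimal for independent uniform sources over discrete additive TWCs, and for independent Gaussian sources over additive white Gaussian noise (AWGN) TWCs. They asked for general conditions under which two-way scalar coding is optimal. Their wider goal, pursued in \cite{WAL21}, was to characterize the distortion region for arbitrary correlated sources and distortion measures.

For these two channel families, both problems appear approachable. Adaptation does not enlarge the capacity region \cite{Han84}, \cite{SAL16}, and a terminal that subtracts its own input sees an ordinary one-way channel. Kaspi \cite{Kaspi85} found the two-way rate distortion (RD) region for each fixed number of messages, and Maor and Merhav \cite{MM06} extended this to independent noisy links. Ma and Ishwar \cite{MI13} showed that interaction can improve on Wyner--Ziv coding. They also described the limit of many messages by separately concave envelopes, which are closely related to the bimartingales of Aumann and Hart \cite{AH86}. Braverman and Schneider \cite{BS16} proved that the corresponding limit for function computation can be approximated to any accuracy. Undecidability is known in other parts of information theory, for example for channels with memory \cite{EPG18} and for networks of unbounded size \cite{Li23}. Agarwal \cite{Agarwal18} used undecidability to exclude a class of finite-letter formulas for Markov channels.

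In this paper, we answer both questions in the negative on the channels of \cite{WAL18}, provided that each direction is noisy and has positive capacity. Theorem~\ref{main} shows that the optimality of scalar coding is undecidable. The channel, the source distribution, and all alphabets are fixed, and only one finite distortion matrix varies. In every instance the scalar code is the best non-adaptive code in each direction, so the difficulty is due entirely to adaptation. Theorem~\ref{single} excludes single-letter descriptions with bounded auxiliary alphabets that are valid for all distortion matrices.

The proof encodes membership in a matrix group. The posterior distributions of the sources carry a small vector, and each exchange of messages can multiply this vector by a matrix. The information spent is exactly repaid in distortion, to second order in the vector. A net gain is possible if the vector can be steered to a target. The main task is the converse: when the target is unreachable, we must exclude every gain, however small, including gains from protocols that follow the intended moves only approximately. We do this with an explicit separately concave function.

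Section~II gives the system model and reduces the problem to one about protocols. Section~III realizes prescribed quadratic payoffs by sources and distortion measures. Section~IV builds such payoffs from a matrix group. The main theorems are proved in Section~V, and Section~VI concludes.

\section{Scalar Coding over Additive-Noise TWCs}
\subsection{System Model}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\un_u$ is a standard unit vector. In this section $\{i,j\}=\{1,2\}$. The channel is
\[
Y_i=X_1+X_2+Z_i,\qquad i=1,2,
\]
where the noises are memoryless and independent of each other and of the sources. We consider two cases. Each comes with independent \emph{base sources} $V_1,V_2$ and a distortion measure $\rho$.

\emph{Discrete case:} Addition is modulo $q$. The noise $Z_i$ takes each nonzero value with probability $\epsilon_i/(q-1)$, where $0<\epsilon_i<(q-1)/q$. The $V_i$ are uniform, $\rho$ is the Hamming distortion, and $\Delta_i\triangleq\epsilon_j$.

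\emph{Gaussian case:} The noise $Z_i$ is zero-mean Gaussian with variance $\sigma_i^2>0$, and terminal~$i$ has average power at most $P_i>0$. The $V_i$ are standard Gaussian, $\rho$ is the squared error, and $\Delta_i\triangleq(1+P_i/\sigma_j^2)^{-1}$.

Let $C_i$ be the capacity from terminal~$i$ to terminal~$j$, and let $R$ be the RD function of $V_i$. Uncoded transmission of $V_i$ gives distortion $\Delta_i$, and $R(\Delta_i)=C_i$. Put $\theta_i\triangleq-R'(\Delta_i)\in(0,\infty)$.

A code for $K$ letters of a memoryless source $(U_1,U_2)$ and $N$ channel uses forms $X_{in}$ from $(U_i^K,Y_i^{n-1})$, and forms the reconstruction of $U_j^K$ from $(U_i^K,Y_i^N)$. It is \emph{non-adaptive} if each $X_i^N$ depends only on $U_i^K$. It is \emph{scalar} if $N=K$, $X_{in}$ is a fixed function of $U_{in}$, and $\hat U_{jn}$ is a fixed function of $(U_{in},Y_{in})$. As in \cite{WAL21}, each $U_i$ has its own reconstruction alphabet and distortion measure $d_i$.

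\begin{definition}
A pair $(D_1,D_2)$ is achievable if some sequence of codes with $K/N\to1$ has expected per-letter distortions whose upper limits are at most $D_1$ and $D_2$. A scalar code is optimal if no achievable pair is strictly smaller than its distortion pair in both coordinates.
\end{definition}

Let $(A,B)$ be a pair of finite random variables, and let $\delta$ be a finite nonnegative distortion matrix for $B$. Take a copy $(A',B')$ of $(A,B)$, with the two pairs and the base sources mutually independent. We study the system
\begin{equation}\label{system}
\begin{aligned}
U_1&=(V_1,A,B'), & d_1&=\theta_1\rho(V_1,\hat V_1)+\delta(B',\hat B'),\\
U_2&=(V_2,A',B), & d_2&=\theta_2\rho(V_2,\hat V_2)+\delta(B,\hat B).
\end{aligned}
\end{equation}

\begin{definition}[\textbf{Basic Scalar Code}]
The basic scalar code sends $V_1,V_2$ uncoded and estimates $B$ from $A$ and $B'$ from $A'$. Its distortions are $D_i^*=\theta_i\Delta_i+\bar\delta$, where $\bar\delta\triangleq\min_\psi\E[\delta(B,\psi(A))]$.
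\end{definition}

\subsection{Optimality Conditions in Terms of Protocols}
A \emph{protocol} $\Pi$ is a finite sequence of messages seen by both terminals. Each message is generated from the sender's source, its private randomness, and the earlier messages. Public randomness counts as a message. Messages may be real vectors, and we call $\Pi$ \emph{finite} if they all have finite alphabets. The \emph{gain} of a protocol for $(A,B)$ is
\[
G(\Pi)\triangleq\bar\delta-\min_\psi\E[\delta(B,\psi(A,\Pi))]-I(A;\Pi|B)-I(B;\Pi|A).
\]
The following lemma uses the standard arguments of \cite{Kaspi85}, \cite{MM06}, and \cite{BR14}.

\begin{lemma}[\textbf{Codes and Protocols}]\label{codes}
For the system (\ref{system}):
\begin{enumerate}
\item If $G(\Pi)\le0$ whenever only the holder of $B$ speaks, then every pair achievable by non-adaptive codes has $D_1\ge D_1^*$ and $D_2\ge D_2^*$.
\item If $G(\Pi)\le0$ for all protocols, then every achievable pair has $D_1+D_2\ge D_1^*+D_2^*$.
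\item If $G(\Pi)>0$ for a finite protocol, then some achievable pair has $D_1<D_1^*$ and $D_2<D_2^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a code with distortions $D_1,D_2$, and put $\tilde Y_{jn}=X_{in}+Z_{jn}$. Terminal~$j$ can use $\tilde Y_{jn}$ in place of $Y_{jn}$. If $Z_{jn}$ is regarded as private randomness of terminal~$i$, then $M=(\tilde Y_1^N,\tilde Y_2^N)$ is a protocol for the source blocks. The chain rule gives
\begin{equation}\label{cut}
I(U_i^K;M|U_j^K)\le\sum_{n=1}^N I(X_{in};\tilde Y_{jn})\le NC_i .
\end{equation}

The blocks consist of $m=3K$ independent pairs $(S_k,T_k)$, with $S_k$ at terminal~1 and $T_k$ at terminal~2. We obtain a protocol $\Pi_k$ for the $k$th pair as follows. The terminals draw $S^{k-1}$ and $T_{k+1}^m$ publicly, draw their other missing letters privately from the conditional distributions, and run $M$. They can then form the code's reconstructions for that pair. Private randomness does not improve a reconstruction, since it is independent of the other source given the own source and the messages. By independence of the pairs,
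\[
\sum_k I(S_k;\Pi_k|T_k)=\sum_k I(S_k;M|S^{k-1},T_k^m)\le\sum_k I(S_k;M|S^{k-1},T^m)=I(S^m;M|T^m).
\]
The same inequality holds in the other direction.

If a letter of $V_i$ is reproduced with distortion $D$, its pair contributes at least $R(D)\ge C_i-\theta_i(D-\Delta_i)$ in direction $i$. If a letter of $B$ or $B'$ is reproduced with distortion $D$, its pair contributes at least $\bar\delta-D-G(\Pi_k)$ in the two directions together. Under the hypothesis of 2), summing over all pairs gives
\[
N(C_1+C_2)\ge K(C_1+C_2)-K(D_1+D_2-D_1^*-D_2^*),
\]
which proves 2). For a non-adaptive code, apply the argument to $M=\tilde Y_j^N$, in which only terminal~$i$ speaks. Under the hypothesis of 1) it gives $NC_i\ge KC_i-K(D_i-D_i^*)$, which proves 1).

For 3), let $I_0=I(A;\Pi|B)+I(B;\Pi|A)$. By Kaspi's theorem \cite{Kaspi85}, the distortion of $\Pi$ is approached by block codes with the same number of messages and with rates approaching $I(A;\Pi|B)$ and $I(B;\Pi|A)$. Apply these codes to a fraction $t$ of the letters of both $(A,B)$ and $(A',B')$. This takes rate $tI_0$ in each direction.

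Divide the channel uses into equal slots, one per message of $\Pi$. In every slot, use channel codes with rates near $C_1,C_2$ and vanishing maximal error probability. For small $t$, each message fits in its slot. The remaining rate $C_i-tI_0$ carries a description of $V_i$ with distortion $\Delta_i+tI_0/\theta_i+o(t)$. In the Gaussian case we use reproduction words of bounded power, so that decoding errors have vanishing effect. Hence $D_i=D_i^*-tG(\Pi)+o(t)$ is achievable for both $i$ at once.
\end{proof}

\section{Distortion Measures with Prescribed Quadratic Payoffs}
\subsection{Games with a Public Decision}
Suppose that terminals~1 and~2 hold independent finite random variables $S\sim\alpha_0$ and $T\sim\beta_0$. After any part of a protocol, their posterior distribution is a product $\alpha\times\beta$. The pair $(\alpha,\beta)$ is a \emph{bimartingale}: it is a martingale, and each step changes only the component of the speaker. Conversely, every finite bimartingale starting at $(\alpha_0,\beta_0)$ comes from a finite protocol. To split $\alpha=\sum_k\pi_k\alpha^{(k)}$, terminal~1 sends $k$ with probability $\pi_k\alpha^{(k)}(S)/\alpha(S)$.

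A function is \emph{bi-concave} if it is concave in each terminal's component when the other is fixed. By Jensen's inequality, its expectation does not increase along a bimartingale \cite{AH86}.

\begin{definition}
A game consists of $\alpha_0,\beta_0$ and rewards $r_k(s,t)$, $k=0,\dots,m$, with $r_0=0$. The value of a protocol is $\E[\Gamma(\alpha,\beta)]$, where $\alpha\times\beta$ is the final posterior and
\[
\Gamma(\alpha,\beta)\triangleq\max_k\E_{\alpha\times\beta}[r_k]-D(\alpha\|\alpha_0)-D(\beta\|\beta_0).
\]
\end{definition}

A game differs from our source coding problem in two ways. Its reward depends on both sources, and its decision $k$ depends only on the messages. The next lemma removes both differences with no approximation error.

\begin{lemma}[\textbf{Games as Source Coding Problems}]\label{games}
Consider a game with $|r_k|\le L$ and $\Gamma(\alpha_0,\beta_0)=0$. There are a finite source $(A,B)$, depending only on $\alpha_0,\beta_0,m,L$, and a distortion matrix $\delta$ with the following properties.
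\begin{enumerate}
\item The gain of any protocol for $(A,B)$ is at most the value of some protocol for $(S,T)$. If only the holder of $B$ speaks in the former, then $\alpha=\alpha_0$ in the latter.
\item The value of any finite protocol for $(S,T)$ is at most the gain of some finite protocol for $(A,B)$.
\end{enumerate}
Each entry of $\delta$ has the form $c-r_k(s,t)$, where $c$ and $(k,s,t)$ do not depend on the rewards.
\end{lemma}

\begin{proof}
Let $W=(W_1,\dots,W_m)$ have uniform components in $\{\pm1\}^{n_1}$. Let $\Xi=(\Xi_s)$ be a table of uniform keys in $\{1,\dots,n_2\}$, one for each letter $s$. All these variables and $S,T$ are independent. Put
\[
A=(S,\Xi_S),\qquad B=(T,W,\Xi).
\]
For $w\in\{\pm1\}^{n_1}$, let $\phi_{0,w}=0$ and $\phi_{k,w}=\sum_{l}\ln(1+w_lW_{k,l}/2)$ for $k\ge1$. Put $L'=L+n_1$, so that $|r_k+\phi_{k,w}|\le L'$. A reconstruction letter is a tuple $(k,w,s,\kappa)$. Its reward is
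\[
r=r_k(s,T)+\phi_{k,w}-4L'\cdot\mathbf 1\{\Xi_s\ne\kappa\},
\]
and $\delta=L'-r$. We choose $n_1$ below, and then $n_2$ so that $\frac12\ln n_2-\ln2\ge2L'$.

Fix a protocol $\Pi$. Call $(A,\Pi)$ \emph{compromised} if $\Pr(\Xi_s=\kappa|A,\Pi)\ge1/2$ for some $s\ne S$ and some $\kappa$. If it is not compromised, a report $(s,\kappa)\ne(S,\Xi_S)$ has conditional expected reward at most $-L'$, so the truthful report is at least as good. If it is compromised, reporting truthfully loses at most $2L'$, while
\[
D(P_{\Xi|A,\Pi}\|P_{\Xi|A})\ge\tfrac12\ln n_2-\ln2\ge2L'.
\]
Thus truthful reporting loses at most $I(\Xi;\Pi|A)$ on average.

Regard $\Pi'=(\Xi,\Pi)$ as a protocol for the independent sources $S$ and $(T,W)$. Then
\[
I(A;\Pi|B)=I(S;\Pi'),\qquad I(B;\Pi|A)=I(\Xi;\Pi|A)+I(T,W;\Pi').
\]
Given $\Pi'$, let $\alpha,\beta$ be the posteriors of $S,T$. Let $\iota_k$ be the divergence of the posterior of $W_k$ from the uniform distribution, with $\iota_0=0$, and let $\varphi_k=\max_w\E[\phi_{k,w}|\Pi']$. Divergence from a product distribution is superadditive. Therefore every decoder satisfies
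\begin{equation}\label{star}
\E[r]-I(A;\Pi|B)-I(B;\Pi|A)\le\E\big[\Psi-D(\alpha\|\alpha_0)-D(\beta\|\beta_0)\big],
\end{equation}
where
\[
\Psi=\sum_s\alpha(s)\max_k\big(\E_\beta[r_k(s,T)]+\varphi_k\big)-\sum_k\iota_k .
\]

We claim that $\Psi\le\max_k\E_{\alpha\times\beta}[r_k]$. Apply the inequality $\E_P[f]\le D(P\|Q)+\ln\E_Q[e^f]$ to $\phi_{k,w}$ and to $\phi_{k,w}/2$. For $k\ge1$ this gives
\[
\varphi_k\le\iota_k,\qquad\varphi_k\le2\iota_k-cn_1,\qquad c=-2\ln\frac{\sqrt{3/2}+\sqrt{1/2}}2>0.
\]
Choose $n_1\ge8L/c$. Let $k^*$ maximize $\varphi_k$, so that $\varphi_{k^*}\ge\varphi_0=0$. If $\varphi_k\le\varphi_{k^*}-2L$ for all $k\ne k^*$, then $k^*$ attains the maximum in $\Psi$ for every $s$, and the claim follows from $\varphi_{k^*}\le\iota_{k^*}$. Otherwise, some $k\ne k^*$ has $\varphi_k>\varphi_{k^*}-2L\ge-2L$. Then $\varphi_{k^*}\le2L+\min(\iota_k,\iota_{k^*})$. One of $k,k^*$ is nonzero, so $\max(\iota_k,\iota_{k^*})\ge cn_1/2-L\ge3L$. Hence $\Psi\le L+\varphi_{k^*}-\iota_k-\iota_{k^*}\le0$, and the claim follows from $r_0=0$.

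So the right side of (\ref{star}) is at most the value of $\Pi'$, viewed as a protocol for $(S,T)$ with $W$ as private randomness. For the empty protocol we get $\E[r]\le\Gamma(\alpha_0,\beta_0)=0$, and a truthful report with $k=0$ attains this. Thus $\bar\delta=L'$, and the left side of (\ref{star}) equals $G(\Pi)$ for the best decoder. This proves 1).

For 2), run the given protocol and let $k$ attain the maximum in $\Gamma$. If $k\ne0$, terminal~2 then sends the output $w$ of a binary symmetric channel with crossover probability $1/4$ and input $W_k$. The information in this message is exactly $\E[\phi_{k,w}]$. Terminal~1 outputs $(k,w,S,\Xi_S)$, with any $w$ if $k=0$. The left side of (\ref{star}) is then the value of the given protocol.
\end{proof}

\subsection{Quadratic Problems}
Fix finite sets $\mathcal L,\mathcal R$ and a dimension $n$. The \emph{position} of terminal~1 is a pair $(\mu,x)\in\R^{\mathcal L}\times\R^n$ with $\sum_u\mu_u=1$. The position of terminal~2 is a pair $(\nu,y)\in\R^{\mathcal R}\times\R^n$ with $\sum_v\nu_v=1$. We call $\omega=(\mu,\nu)$ the \emph{control} and $z=(x,y)$ the \emph{data}. The starting control $\omega_0=(\mu_0,\nu_0)$ is a fixed pair of standard unit vectors.

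\begin{definition}
A quadratic problem is a list of exits $(\omega_j,Q_j)$, $j=1,\dots,J$. The $\omega_j=(\mu_j,\nu_j)$ are distinct controls with entries in $[-1,2]$, and the $Q_j$ are quadratic forms in $z$. A play is a finite bimartingale of positions that starts at $(\omega_0,0)$ and always ends with the control of some exit $j$. Its payoff is the expectation of $Q_j(z)$ at the end.
\end{definition}

\begin{lemma}[\textbf{Quadratic Problems as Games}]\label{quad}
There are rational priors $\alpha_0,\beta_0$, affine maps $\alpha\mapsto(\mu,x)$ and $\beta\mapsto(\nu,y)$ taking the priors to $(\omega_0,0)$, and constants $c,L>0$, all depending only on $\mathcal L,\mathcal R,n,\omega_0$, such that the following holds. For every quadratic problem and every $\varepsilon>0$ with $\varepsilon\max_j\|Q_j\|\le1/8$, there is a game with $m=4J$ and $|r_k|\le L$ for which
\begin{equation}\label{upper}
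\Gamma(\alpha,\beta)\le\max\Big\{-c\big(|\omega-\omega_0|^2+|z|^2\big),\ \max_{1\le j\le J}\big[\varepsilon Q_j(z)-c\big(|\omega-\omega_j|^2+|z|^4\big)\big]\Big\}.
\end{equation}
Moreover, if some play has positive payoff, then some finite protocol has positive value.
\end{lemma}

\begin{proof}
Put $n'=5n$ and $w=1/(24n')$. The alphabet of $S$ is the disjoint union of a data block $\{\pm1\}^{n'}$ and a control block $\mathcal L\times\{\pm1\}$. The prior $\alpha_0$ gives them masses $1-w$ and $w$, and is uniform within each. For $\mathbf x=(x,\xi)\in\R^n\times\R^{4n}$, define $\alpha_{\mu,\mathbf x}$ by
\[
\frac{\alpha_{\mu,\mathbf x}(s)}{\alpha_0(s)}=
\begin{cases}
1+\langle\mathbf x,s\rangle,&s\in\{\pm1\}^{n'},\\
1+\sigma(\mu-\mu_0)_u/4,&s=(u,\sigma).
\end{cases}
\]
This is a positive distribution when $\mathbf x$ is small and $\mu$ has entries in $[-1,2]$. Write $\alpha_j=\alpha_{\mu_j,0}$.

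For an arbitrary distribution $\alpha$, let $\mathbf x(\alpha)=(1-w)^{-1}\sum_{s\in\{\pm1\}^{n'}}\alpha(s)s$. Let $\mu(\alpha)$ be the orthogonal projection of
\[
\mu_0+4|\mathcal L|w^{-1}\big(\alpha(u,1)-\alpha(u,-1)\big)_{u\in\mathcal L}
\]
onto the hyperplane $\sum_u\mu_u=1$. These maps are affine and recover $(\mu,\mathbf x)$ from $\alpha_{\mu,\mathbf x}$. Define $\beta_0$, $\beta_j$, $\nu(\beta)$, and $\mathbf y(\beta)=(y,\eta)$ in the same way.

We first show that, for all $\alpha$ and $0\le j\le J$,
\begin{equation}\label{div}
D(\alpha\|\alpha_j)\ge\tfrac{1-w}2|\mathbf x|^2+c'\big(|\mathbf x|^4+|\mu-\mu_j|^2\big)
\end{equation}
with a constant $c'>0$. Let $t=1-w+\gamma$ be the mass of the data block under $\alpha$. Let $\hat{\mathbf x}$ be the conditional mean on this block, so that $\mathbf x=t\hat{\mathbf x}/(1-w)$. By the chain rule,
\[
D(\alpha\|\alpha_j)=D_{\rm b}+tD_{\rm data}+(1-t)D_{\rm control},
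\]
where $D_{\rm b}$ is the binary divergence of $t$ from $1-w$ and the other terms are the divergences within the blocks. A sign with mean $a$ has divergence at least $a^2/2+a^4/12$ from a uniform sign. Hence $D_{\rm data}\ge|\hat{\mathbf x}|^2/2+|\hat{\mathbf x}|^4/(12n')$. Also,
\[
\tfrac{1-w}2|\mathbf x|^2=\tfrac t2|\hat{\mathbf x}|^2+\frac{t\gamma|\hat{\mathbf x}|^2}{2(1-w)} .
\]
The last term is nonpositive if $\gamma\le0$. If $\gamma>0$, then $D_{\rm b}\ge\gamma^2/(2w)$, and the last term is at most
\[
t\gamma|\hat{\mathbf x}|^2\le\frac{\gamma^2}{4w}+wt|\hat{\mathbf x}|^4\le\frac{D_{\rm b}}2+\frac{t|\hat{\mathbf x}|^4}{24n'} .
\]
In both cases,
\[
D(\alpha\|\alpha_j)-\tfrac{1-w}2|\mathbf x|^2\ge\frac{t|\hat{\mathbf x}|^4}{24n'}+\frac12\big[D_{\rm b}+(1-t)D_{\rm control}\big].
\]
Here $t|\hat{\mathbf x}|^4\ge(1-w)^4|\mathbf x|^4$. The bracket is the divergence after the data block is merged into one letter, so Pinsker's inequality bounds it below by a multiple of $|\mu-\mu_j|^2$. This proves (\ref{div}).

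Next, write
\begin{equation}\label{factor}
\frac{2\varepsilon}{1-w}Q_j(x,y)=-|x|^2-|y|^2+|H_jx|^2+|H_j'y|^2+2\langle x,H_j''y\rangle ,
\end{equation}
with $H_j,H_j'$ of size $4n\times n$. This is possible because the required matrices $H_j^{\mathsf T}H_j$ and $H_j'^{\mathsf T}H_j'$ are within $1/2$ of the identity in norm. If $\varepsilon$ and $Q_j$ are rational, then rational $H_j,H_j',H_j''$ can be computed, by completing squares and writing each positive rational coefficient as a sum of four rational squares.

The nonzero decisions are the triples $k=(j,\sigma,\sigma')$ with $1\le j\le J$ and $\sigma,\sigma'=\pm1$. Their rewards are
\[
r_k(s,t)=\ln\frac{\alpha_j(s)\beta_j(t)}{\alpha_0(s)\beta_0(t)}+(1-w)\big[\langle x,H_j''y\rangle+\sigma\langle\xi,H_j'y\rangle+\sigma'\langle\eta,H_jx\rangle\big],
\]
where $(x,\xi)$ and $(y,\eta)$ are evaluated at the point masses on $s$ and $t$. They are bounded by a constant $L$. The bracket is bilinear, so the term of $\Gamma(\alpha,\beta)$ that belongs to $k$ equals
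\begin{equation}\label{term}
-D(\alpha\|\alpha_j)-D(\beta\|\beta_j)+(1-w)\big[\langle x,H_j''y\rangle+\sigma\langle\xi,H_j'y\rangle+\sigma'\langle\eta,H_jx\rangle\big],
\end{equation}
now evaluated at $\alpha,\beta$. Apply (\ref{div}), the bound $|\langle\xi,H_j'y\rangle|\le(|\xi|^2+|H_j'y|^2)/2$, its analogue for $\eta$, and (\ref{factor}). This bounds (\ref{term}) by the $j$th term of (\ref{upper}). The decision $k=0$ is covered by (\ref{div}) with $j=0$.

Finally, take a play with payoff $p>0$ and multiply all its data by a small $\lambda>0$. Keep $\xi=\eta=0$ until an exit $j$ is reached. Then let terminal~1 move to $\xi=\sigma H_j'y$ and terminal~2 to $\eta=\sigma'H_jx$, with fair signs $\sigma,\sigma'$. The distributions $(\alpha_{\mu,\mathbf x},\beta_{\nu,\mathbf y})$ form a finite bimartingale and so define a finite protocol. We have $D(\alpha_{\mu_j,\mathbf x}\|\alpha_j)=\frac{1-w}2|\mathbf x|^2+O(|\mathbf x|^3)$. By (\ref{factor}) and (\ref{term}), the value is at least $\varepsilon p\lambda^2-O(\lambda^3)$, which is positive for small $\lambda$.
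\end{proof}

\section{Quadratic Problems from a Matrix Group}
\subsection{Construction}
We use Mihailova's group \cite{Mih58}, \cite[Ch.~IV]{LS77}. The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free group. Fix a finitely presented quotient of it with unsolvable word problem. Let $\mathcal G\subset\SL_4(\mathbb Z)$ consist of the block matrices $\mathrm{diag}(g_1,g_2)$ such that $g_1,g_2$ lie in the free group and have the same image in the quotient. Then $\mathcal G$ is finitely generated, and membership in $\mathcal G$ is undecidable.

Let $n=17$ and identify $\R^n$ with the pairs $(s,Z)\in\R\times\R^{4\times4}$. A matrix $g\in\SL_4(\mathbb Z)$ acts by $(s,Z)\mapsto(s,gZ)$, which is an element of $\SL_{17}(\mathbb Z)$. Every such element is a product of elementary matrices $I\pm\un_i\un_k^{\mathsf T}$, $i\ne k$. Each of these is a commutator $E'^{-1}E^{-1}E'E$, with $E'=I\pm\un_i\un_l^{\mathsf T}$ and $E=I+\un_l\un_k^{\mathsf T}$ for a third index $l$.

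We build a bipartite graph with left vertices $\mathcal L$, right vertices $\mathcal R$, and a matrix $M_w$ at each vertex $w$. On an edge $(u,v)$, a vector $x$ at $u$ and a vector $y$ at $v$ \emph{match} if
\[
M_vx=M_uy .
\]
When the matrices are invertible, matching transports vectors along paths.

The building block is a path $w_0,\dots,w_{12}$ whose even-numbered vertices are on the left. Put $E$ at $w_2,w_4,w_6$, put $E'$ at $w_5,w_7,w_9$, and put $I$ elsewhere. A vector $x$ at $w_0$ is transported to $Ex$ at $w_2,w_4,w_6$, and to $E'^{-1}E^{-1}E'Ex$ at $w_8,w_{10},w_{12}$. For each generator of $\mathcal G$, join blocks into a cycle whose transport is the action of that generator. The cycles share their initial left vertex $o$ and are otherwise disjoint. Finally, attach a tail with the three edges
\[
e_0=(u_0,v_0),\qquad e_1=(u_0,v_1),\qquad e_2=(o,v_1),
\]
where $M_{v_0}=0$ and $M_{u_0}=M_{v_1}=I$.

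Call a vertex \emph{passive} if all its neighbors carry the same matrix, and \emph{active} otherwise. The active vertices are $u_0$ and the vertices $w_1,w_4,w_7,w_{10}$ of each block. No two of them are adjacent. The graph has no cycle of length four.

For a control $\omega=(\mu,\nu)$, put $M(\mu)=\sum_u\mu_uM_u$, $M(\nu)=\sum_v\nu_vM_v$, and
\[
b(\omega,z)\triangleq M(\nu)x-M(\mu)y .
\]
This mismatch is affine in each terminal's position. For an edge $e=(u,v)$, put $\omega_e=(\un_u,\un_v)$. The starting control is $\omega_0=\omega_{e_0}$.

Given $g\in\SL_4(\mathbb Z)$, let $P_g$ be the orthogonal projection onto the complement of the line through $(1,g)$. For parameters $\ell,\tau\in(0,1]$, the problem $\mathcal Q_g$ has the following exits.
\begin{itemize}
\item For each ordered pair $(e,e')$ of distinct edges with a common vertex, there is a \emph{side exit}. Its control is $\omega_j=(1+\ell)\omega_e-\ell\omega_{e'}$, and its form is $Q_j(z)=-|b(\omega_j,z)|^2$. For the pair $(e_1,e_2)$ we also subtract $|P_gx|^2$.
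\item The \emph{final exit} has control $\omega_{e_2}$ and form $\tau f(y)-|x-y|^2$, where $f(s,Z)\triangleq s^2-16|Z-sI|^2$.
\end{itemize}
Only $P_g$ depends on $g$, so the norms of the forms are bounded independently of $g$.

\subsection{Achievability and Converse}
The play below sheds probability to a side exit at each step, as in the cyclic examples of \cite{AH86}.

\begin{lemma}[\textbf{Achievability}]\label{ach}
If $g\in\mathcal G$, then $\mathcal Q_g$ has a play with positive payoff.
\end{lemma}

\begin{proof}
Let $e,e'$ be distinct edges with a common vertex. Suppose that $z$ matches on $e$, that $z'$ matches on $e'$, and that they agree at the common vertex. Then $(\omega_e,z)$ and $(\omega_{e'},z')$ differ in the position of one terminal only. That terminal can move from $(\omega_e,z)$ to $(\omega_{e'},z')$ with probability $\ell/(1+\ell)$, and otherwise to $(1+\ell)(\omega_e,z)-\ell(\omega_{e'},z')$. The latter point is at a side exit, and $b$ vanishes there because it is affine along this line.

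At the start, terminal~1 moves to $x=\pm(1,g)$ with a fair sign. This matches $y=0$ on $e_0$. Move as above to $e_1$ and then to $e_2$. The vector $x$ does not change, so $P_gx=0$ at the exit $(e_1,e_2)$. Next, go around the cycles according to a reduced word for $g^{-1}$, and return to $e_2$. This happens with positive probability, and then $x=y=\pm(1,I)$. The final exit pays $\tau$, and every side exit that is reached pays zero.
\end{proof}

\begin{lemma}[\textbf{Converse}]\label{conv}
Let $\Omega$ be a product of two closed balls, one in each terminal's position space, that contains $(\omega_0,0)$. There are rational $\ell,\tau\in(0,1]$ and a constant $\Lambda$, all independent of $g$, with the following property. If $g\notin\mathcal G$, there is a continuous bi-concave function $F$ on $\Omega$ such that $F(\omega_0,0)=0$ and
\begin{align}
F(\omega,z)&\ge-\Lambda\big(|\omega-\omega_0|^2+|z|^2\big),\label{F0}\\
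F(\omega,z)&\ge Q_j(z)-\Lambda\big(|\omega-\omega_j|^2+|z|^4\big)\quad\text{for every exit }j.\label{Fj}
\end{align}
\end{lemma}

\begin{proof}
Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the graph, its matrices, and $\Omega$. They never depend on $g$.

\emph{Step 1: Distance to the orbit.}
Let $\mathcal O_o$ be the closure of the union of the lines through $(1,g'g)$, $g'\in\mathcal G$. For $w\notin\{u_0,v_0\}$, let $\mathcal O_w$ be its transport to $w$. This does not depend on the path, since every cycle preserves $\mathcal O_o$.

We use the regularized distance \cite[Ch.~VI, Thm.~2]{Stein70}. For a closed set $\mathcal O\subset\R^n$, this is a smooth function on the complement that is comparable to $\mathrm{dist}(\cdot,\mathcal O)$ and whose derivatives of order $k$ are $O(\mathrm{dist}(\cdot,\mathcal O)^{1-k})$. The constants do not depend on $\mathcal O$. Let $h_w$ be its square for $\mathcal O_w$, extended by zero, and put $h_{u_0}=h_{v_0}=0$. Then $\nabla h_w$ is Lipschitz with constant $O(1)$, and
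\begin{equation}\label{hb}
|\nabla h_w(x)|^2\lesssim h_w(x)\lesssim|x|^2 .
\end{equation}
On each edge $(u,v)$ with $u\ne u_0$ we have $M_v\mathcal O_u=M_u\mathcal O_v$, and hence
\begin{equation}\label{comp}
h_u(x)\lesssim h_v(y)+|M_vx-M_uy|^2,\qquad h_v(y)\lesssim h_u(x)+|M_vx-M_uy|^2 .
\end{equation}
The first inequality holds trivially for $u=u_0$ as well.

The assumption $g\notin\mathcal G$ is used only to show that
\begin{equation}\label{gap}
\max\{f(y),0\}\lesssim h_{v_1}(y).
\end{equation}
Suppose that $f(y)>0$. By homogeneity of $f$ and of the distance, take $y=(1,Z)$, so that $|Z-I|<1/4$ and $|Z|<9/4$. If $|y-t(1,g'g)|\le1/6$, then $|t-1|\le1/6$, and
\[
|g'g-Z|\le|g'g-Z/t|+|Z|\,|1/t-1|\le\tfrac15+\tfrac9{20}<\tfrac34 .
\]
So $|g'g-I|<1$. Since $g'g$ is an integer matrix, it equals $I$, which contradicts $g\notin\mathcal G$. Thus $\mathrm{dist}(y,\mathcal O_o)\ge1/6$ while $f(y)\le1$. As $\mathcal O_{v_1}=\mathcal O_o$, this proves (\ref{gap}).

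\emph{Step 2: A function that dominates the exits.}
For an edge $(u,v)$, let $h_{uv}=h_u(x)$ if $u$ is active, and $h_{uv}=h_v(y)$ otherwise. Thus an edge with an active endpoint always uses the function of that endpoint. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/2,\infty)$, and put
\[
\Theta=\chi(\nu_{v_0})\Big[\sum_{\text{edges }(u,v)}\mu_u\nu_vh_{uv}+(1-|\mu|^2)\sum_v\nu_vh_v(y)+(1-|\nu|^2)\sum_u\mu_uh_u(x)\Big].
\]
The \emph{star} of a right vertex $v$ is the set of controls with $\nu=\un_v$ and with $\mu$ supported on the neighbors of $v$. On it,
\begin{equation}\label{onstar}
\Theta=\sum_{u\sim v}\mu_uh_{uv}+(1-|\mu|^2)h_v(y).
\end{equation}
The star of a left vertex is defined symmetrically, and the symmetric formula holds on it. The factor $\chi$ does not affect these formulas: both sides vanish on the stars of $u_0$ and $v_0$, and $\nu_{v_0}=0$ on all other stars.

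Consider a side exit with $e=(u,v)$ and $e'=(u',v)$. By (\ref{onstar}),
\[
\Theta(\omega_j,z)=(1+\ell)h_{uv}-\ell h_{u'v}-2\ell(1+\ell)h_v(y).
\]
We claim that $h_{u'v}+h_v(y)\lesssim h_{uv}-Q_j(z)$, with a constant independent of $\ell$. If $v$ is active, the three functions $h$ coincide. If $v$ is passive, then $b(\omega_j,z)=M_vx-M_uy=M_vx-M_{u'}y$, and the claim follows from (\ref{comp}) unless $u=u_0$. If $u=u_0$, the exit is $(e_1,e_2)$, and
\[
h_{u'v}=h_{v_1}(y)\lesssim|P_gx|^2+|x-y|^2=-Q_j(z),
\]
because $\mathcal O_{v_1}$ contains the line through $(1,g)$. Side exits with a common left vertex are treated in the same way and have no exceptional case. We can therefore fix a small rational $\ell$ such that
\begin{equation}\label{side}
\Theta(\omega_j,z)\ge Q_j(z)\quad\text{at every side exit.}
\end{equation}
At the final exit, $\Theta(\omega_{e_2},z)=h_{v_1}(y)$.

\emph{Step 3: A penalty with a lower bound on its curvature.}
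Define the vectors
\[
a_0=(\mu_u\nu_v)_{(u,v)\text{ not an edge}},\qquad a=(a_0,\ b,\ x\otimes y).
\]
They are affine in each terminal's position. Put $\Phi=|a|^2\big(1+\kappa(|\omega|^2+|z|^2)\big)$, with $\kappa>0$ small.

Consider a line on which terminal~1 moves with velocity $\zeta=(\dot\mu,\dot x)$, where $\sum_u\dot\mu_u=0$. Primes now denote derivatives along this line. Put
\[
\lambda=|a'|+|a|\,|\zeta| .
\]
Since $a''=0$, we have $\Phi''\ge2|a'|^2+2\kappa|a|^2|\zeta|^2-O(\kappa|a||a'||\zeta|)$. For a sufficiently small fixed $\kappa$, this gives
\begin{equation}\label{Phi}
\Phi''\ge|a'|^2+\kappa|a|^2|\zeta|^2\gtrsim\lambda^2 .
\end{equation}
The same holds when terminal~2 moves.

\emph{Step 4: The curvature of $\Theta$.}
Along the line, $\Theta$ has a Lipschitz derivative. We prove that, almost everywhere,
\begin{equation}\label{Theta}
\Theta''\le O(\lambda^2).
\end{equation}

Since the graph has no cycle of length four, $a_0$ vanishes exactly on the union of the stars. On a star, $M(\mu)$ is an affine combination of $I$ and one elementary matrix, and so is invertible. The same is true of $M(\nu)$, except on the stars of $u_0$ and $v_0$, where $M(\nu)=(1-\nu_{v_0})I$. By compactness, there is $c_0>0$ such that $M(\mu)$ and $M(\nu)$ have bounded inverses wherever $|a_0|\le c_0$ and $\nu_{v_0}\le1/2$.

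If $\nu_{v_0}>1/2$, then $\Theta$ vanishes nearby. If $|a_0|>c_0$, then $|\Theta''|\lesssim|\zeta|^2\lesssim\lambda^2$. So we may assume that both inverses are bounded. Then $|x|\lesssim|y|+|b|$ and $|y|\lesssim|x|+|b|$. Together with $b'=M(\nu)\dot x-M(\dot\mu)y$, this gives
\begin{equation}\label{data}
|z|^2\lesssim|a|,\qquad|\dot x|\lesssim|a'|+|z|\,|\dot\mu| .
\end{equation}

Choose $v$ with $|\nu_v|$ maximal, so that $|\nu_v|\ge1/|\mathcal R|$. For each $u$ not adjacent to $v$, we have $|\mu_u|\lesssim|a|$ and $|\dot\mu_u|\lesssim|a'|$. Form $\bar\mu$ from $\mu$, and $\pi$ from $\dot\mu$, by moving all these coordinates onto one fixed neighbor of $v$. Then $\bar\omega=(\bar\mu,\un_v)$ lies in the star of $v$, and $\pi$ is a direction within that star.

Some $v'\ne v$ has $|\nu_{v'}|\gtrsim|\nu-\un_v|$. The vertices $v$ and $v'$ have at most one common neighbor. Hence $|\nu-\un_v|\,|\dot\mu_u|\lesssim|a'|$ for all $u$ with at most one exception, and $\sum_u\dot\mu_u=0$ removes the exception. Writing $d=|\omega-\bar\omega|$, we obtain
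\begin{equation}\label{control}
d\,|\dot\mu|\lesssim\lambda,\qquad|\dot\mu-\pi|\lesssim\lambda .
\end{equation}

The function $\Theta$ is a finite sum of terms $W(\omega)h(z)$, where $W$ is a fixed smooth function and $h$ is some $h_u(x)$ or $h_v(y)$. The second derivative of such a term is $W''h+2W'h'+Wh''$. Replace $(\omega,\dot\mu)$ by $(\bar\omega,\pi)$, keeping $z$ and $\dot x$. By (\ref{control}), this changes $W''$, $W'$, and $W$ by $O(\lambda|\dot\mu|)$, $O(\lambda)$, and $O(d)$, respectively. By (\ref{hb}) and (\ref{data}),
\[
h\lesssim|a|,\qquad|h'|\lesssim|z||\dot x|\lesssim\lambda,\qquad|h''|\lesssim|\dot x|^2\lesssim\lambda^2+|a||\dot\mu|^2 .
\]
Since $|a||\dot\mu|\le\lambda$ and $d|\dot\mu|\lesssim\lambda$, each of the three products changes by $O(\lambda^2)$. Differentiating (\ref{onstar}) therefore gives
\begin{equation}\label{reduced}
\Theta''=-2|\pi|^2h_v(y)+\sum_{u\sim v}\big(2\pi_uh_{uv}'+\bar\mu_uh_{uv}''\big)+O(\lambda^2).
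\end{equation}

If $v$ is active, each $h_{uv}$ equals $h_v(y)$ and is constant on the line. The sum vanishes, and (\ref{Theta}) follows. If $v$ is passive, then $M(\pi)=0$, so the formula for $b'$ and (\ref{control}) give $|\dot x|\lesssim\lambda$. Hence $|h_{uv}''|\lesssim\lambda^2$. Also, $M_vx-M_uy=b(\bar\omega,z)=O(|a|+d)$ for every neighbor $u$. By (\ref{hb}) and (\ref{comp}),
\[
|\pi_uh_{uv}'|\lesssim|\pi|\,\lambda\big(\sqrt{h_v(y)}+|a|+d\big)\lesssim\lambda|\pi|\sqrt{h_v(y)}+\lambda^2 .
\]
The negative term in (\ref{reduced}) absorbs the first term on the right, at a cost of $O(\lambda^2)$. This proves (\ref{Theta}).

For a move of terminal~2, exchange the two sides in this argument. The second inequality of (\ref{comp}) is then needed only at passive left vertices. It holds there because $u_0$ is active.

\emph{Step 5: Conclusion.}
By (\ref{Phi}) and (\ref{Theta}), $F_0=\Theta-\Lambda_0\Phi$ is bi-concave for a large constant $\Lambda_0$. It vanishes at $(\omega_0,0)$. It satisfies a bound of the form (\ref{F0}), since $|\Theta|\lesssim|z|^2$ and $|a|\lesssim|\omega-\omega_0|+|z|$.

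Each exit control lies on a star, so $a_0(\omega_j)=0$. With $p_j=|\omega-\omega_j|^2+|z|^4$, we have
\[
|\Theta(\omega,z)-\Theta(\omega_j,z)|\lesssim|\omega-\omega_j||z|^2\le p_j,\qquad\Phi(\omega,z)\lesssim|b(\omega_j,z)|^2+p_j .
\]
Hence, for a constant $\Lambda_1$,
\[
F_0(\omega,z)\ge\Theta(\omega_j,z)-\Lambda_1|b(\omega_j,z)|^2-\Lambda_1p_j .
\]
At a side exit, (\ref{side}) shows that this is at least $(1+\Lambda_1)Q_j(z)-\Lambda_1p_j$. At the final exit, where $b=x-y$, the same bound follows from (\ref{gap}) once $\tau$ is a small enough rational constant. Thus $F=F_0/(1+\Lambda_1)$ has the required properties.
\end{proof}

\section{Undecidability for Discrete Additive and AWGN TWCs}
We now combine the five lemmas.

\begin{theorem}[\textbf{Optimality of Scalar Coding Is Undecidable}]\label{main}
There are a finite source $(A,B)$ with rational probabilities and nonnegative distortion matrices $\delta_g$, $g\in\SL_4(\mathbb Z)$, of one fixed size, with the following properties. Each $\delta_g$ is the sum of a fixed real matrix and a rational matrix computable from $g$. For every channel of Section~II-A, the system (\ref{system}) with $\delta=\delta_g$ satisfies:
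\begin{enumerate}
\item Every pair achievable by non-adaptive codes has $D_1\ge D_1^*$ and $D_2\ge D_2^*$.
\item If $g\notin\mathcal G$, every achievable pair has $D_1+D_2\ge D_1^*+D_2^*$.
\item If $g\in\mathcal G$, some achievable pair has $D_1<D_1^*$ and $D_2<D_2^*$.
\end{enumerate}
Consequently, for each such channel, no algorithm decides from the rational matrix whether the basic scalar code is optimal, or whether some scalar code is optimal.
\end{theorem}

\begin{proof}
The graph of Section~IV determines $\mathcal L,\mathcal R,n,\omega_0$, and hence the priors, the affine maps, and the constants $c,L$ of Lemma~\ref{quad}. Choose $\Omega$ to contain the image of these maps, and take $\ell,\tau,\Lambda$ from Lemma~\ref{conv}. Fix a rational $\varepsilon>0$ with $\varepsilon\Lambda\le c$ and with $\varepsilon\|Q_j\|\le1/8$ for all exits and all $g$. None of these choices depends on $g$. Apply Lemma~\ref{quad} to $\mathcal Q_g$.

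If $\alpha=\alpha_0$, then $x=0$. Every form $Q_j(0,y)$ is nonpositive, since $\tau f(y)\le|y|^2$. By (\ref{upper}) and $r_0=0$,
\begin{equation}\label{oneway}
\Gamma(\alpha_0,\beta)\le0\ \text{ for all }\beta,\qquad\Gamma(\alpha_0,\beta_0)=0 .
\end{equation}
So Lemma~\ref{games} applies. It gives a source $(A,B)$ that does not depend on $g$, and a matrix $\delta_g$. The logarithmic terms in $\delta_g$ do not depend on $g$, and the remaining terms are rational and computable from $g$.

Part 1) follows from (\ref{oneway}) and Lemmas~\ref{games} and~\ref{codes}. If $g\notin\mathcal G$, then (\ref{upper}), (\ref{F0}), and (\ref{Fj}) give $\Gamma(\alpha,\beta)\le\varepsilon F(\omega,z)$. Under any protocol, the positions form a bimartingale starting at $(\omega_0,0)$. Hence every value is at most $\varepsilon F(\omega_0,0)=0$, and Lemmas~\ref{games} and~\ref{codes} give 2). If $g\in\mathcal G$, then Lemmas~\ref{ach}, \ref{quad}, \ref{games}, and~\ref{codes}, in that order, give 3).

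By 2), the basic scalar code is optimal when $g\notin\mathcal G$. Scalar codes are non-adaptive, so by 1) and 3) none is optimal when $g\in\mathcal G$. Either algorithm would therefore decide membership in $\mathcal G$.
\end{proof}

The same conclusion holds if optimality is taken to mean Pareto optimality or minimality of $D_1+D_2$. Parts 1)--3) also show that it is undecidable whether adaptation lowers the smallest achievable value of $D_1+D_2$.

We next turn to formulas. Some restriction on their form is needed, since first-order formulas with auxiliary variables of unbounded cardinality can express very general coding problems \cite{Li21}.

\begin{definition}[\textbf{Single-Letter Description}]
A set of real parameter vectors has a single-letter description if it is defined by a finite formula of the following kind. The formula may use logical connectives and existential and universal quantifiers, over real numbers and over joint distributions on fixed finite alphabets. Its atoms are polynomial equations and inequalities, with real coefficients, in the parameters, the quantified numbers and probabilities, and entropies.
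\end{definition}

This covers the usual regions with cardinality bounds, their closures and convex hulls, and their multi-letter versions of any fixed order.

\begin{theorem}[\textbf{No Single-Letter Description}]\label{single}
Fix a channel of Section~II-A, and the source $(A,B)$ and alphabets of Theorem~\ref{main}. Let $\delta$ range over all nonnegative real distortion matrices. None of the following sets has a single-letter description:
\begin{enumerate}
\item the set of $\delta$ for which the basic scalar code is optimal for (\ref{system});
\item the set of $(\delta,D_1,D_2)$ such that $(D_1,D_2)$ is achievable for (\ref{system});
\item the set of $(\delta,R_1,R_2,D)$ such that $(R_1,R_2,D)$ is in Kaspi's region with unlimited interaction. This region is the closure of the triples for which some finite protocol and decoder have $I(A;\Pi|B)\le R_1$, $I(B;\Pi|A)\le R_2$, and $\E[\delta(B,\psi(A,\Pi))]\le D$.
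\end{enumerate}
\end{theorem}

\begin{proof}
A set with a single-letter description is first-order definable, with real constants, in the ordered real field with exponentiation. By Wilkie's theorem \cite{Wilkie96}, every subset of $\R$ definable in this structure is a finite union of points and intervals.

For real $t$, let $g(t)$ be block diagonal with two blocks equal to $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. Then $g(t)\in\mathcal G$ for even integers $t$. For odd $t$ we have $g(t)\notin\mathcal G$, since every element of $\mathcal G$ is congruent to $I$ modulo $2$.

The entries of $P_{g(t)}$ are rational functions of $t$. Let $\mathcal D$ be the set of pairs $(t,\delta)$ produced by our construction from $P_{g(t)}$ and any real solution of (\ref{factor}). Since $\delta$ is an affine function of the matrices in (\ref{factor}), the set $\mathcal D$ is semialgebraic. Rationality of the solution was used only for computability. So parts 1)--3) of Theorem~\ref{main} hold for every $(t,\delta)\in\mathcal D$ with $t$ an integer.

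If the first set were definable, so would be the set of $t$ for which some $(t,\delta)\in\mathcal D$ makes the basic scalar code optimal. That set contains all odd integers and no even integer, which contradicts Wilkie's theorem. The first set is definable from the second, because $D_1^*,D_2^*$ are piecewise linear in $\delta$. Finally, Kaspi's region contains a point with $R_1+R_2+D<\bar\delta$ exactly when some finite protocol has positive gain. For integer $t$, the proof of Theorem~\ref{main} shows that this happens exactly when $t$ is even. The same contradiction follows.
\end{proof}

\section{Conclusion}
On the noisy discrete additive and AWGN TWCs of \cite{WAL18} with positive capacities, the optimality of scalar coding is undecidable. Neither this property nor the distortion region has a single-letter description with bounded auxiliary alphabets that holds for all distortion measures. This is so although the channels are memoryless and their capacity regions are attained without adaptation.

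The construction uses large alphabets and specially designed distortion measures, and the gain from adaptation can be extremely small. The results therefore do not rule out numerical approximation of the region, or exact criteria for restricted classes of systems. Whether the optimality of scalar coding is decidable under the Hamming distortion measure is a natural next question.

\begin{thebibliography}{99}
\bibitem{Shannon61} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~611--644.
\bibitem{GRV03} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{MS03} N.~Merhav and S.~Shamai, ``On joint source-channel coding for the Wyner--Ziv source and the Gel'fand--Pinsker channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
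\bibitem{WAL18} J.-J. Weng, F.~Alajaji, and T.~Linder, ``Lossy transmission of correlated sources over two-way channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017; arXiv:1805.01974.
\bibitem{WAL21} J.-J. Weng, F.~Alajaji, and T.~Linder, ``Two-way source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:2006.14913.
\bibitem{Han84} T.~S. Han, ``A general coding scheme for the two-way channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
\bibitem{SAL16} L.~Song, F.~Alajaji, and T.~Linder, ``Adaptation is useless for two discrete additive-noise two-way channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016; arXiv:1606.01985.
\bibitem{Kaspi85} A.~H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{MM06} A.~Maor and N.~Merhav, ``Two-way successively refined joint source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
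\bibitem{MI13} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{AH86} R.~J. Aumann and S.~Hart, ``Bi-convexity and bi-martingales,'' \emph{Israel J. Math.}, vol.~54, pp.~159--180, 1986.
\bibitem{BS16} M.~Braverman and J.~Schneider, ``Information complexity is computable,'' in \emph{Proc. ICALP}, 2016; arXiv:1502.02971.
\bibitem{EPG18} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, 2018.
\bibitem{Li23} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{Agarwal18} M.~Agarwal, ``Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels,'' arXiv preprint, 2018.
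\bibitem{BR14} M.~Braverman and A.~Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Mih58} K.~A. Mihailova, ``The occurrence problem for direct products of groups,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~119, pp.~1103--1105, 1958.
\bibitem{LS77} R.~C. Lyndon and P.~E. Schupp, \emph{Combinatorial Group Theory}. Springer, 1977.
\bibitem{Stein70} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\bibitem{Li21} C.~T. Li, ``First-order theory of probabilistic independence and single-letter characterizations of capacity regions,'' arXiv:2108.07324, 2021.
\bibitem{Wilkie96} A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, pp.~1051--1094, 1996.
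\end{thebibliography}

\end{document}
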